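\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Su}{\mathcal{S}_u}
\newcommand{\Sy}{\mathcal{S}_y}

\title{\LARGE \bf A Short Proof of the Separation Principle for Structured\\ State-space Models with Sector-bounded Scaffoldings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zakwan, Gupta, Karimi, Balta and Ferrari-Trecate stated a separation principle for single-layer Structured State-space Models (SSMs): a controller and an observer obtained from two independent Linear Matrix Inequalities (LMIs) give an exponentially stable closed loop. This paper gives a self-contained proof based on one matrix identity, used twice, and the triangle inequality. It assumes sector conditions on the input and output nonlinearities. These follow from a Jacobian bound that the original proof uses without listing it as a hypothesis. They cannot be omitted, since the statement is false for general bi-Lipschitz maps. A second short argument covers arbitrary gains and all bi-Lipschitz nonlinearities, with the input one vanishing at zero. It shows that the closed loop is exponentially stable exactly when the state-feedback loop is so and the estimation error decays exponentially.
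\end{abstract}

\section{Introduction}

A model identified from data is most useful for control when its controller and its observer can be designed separately. Structured State-space Models (SSMs) place a linear recurrent unit between two static nonlinear maps, called \emph{scaffoldings}. For these models, Zakwan et al.\ \cite{zakwan} proposed one Linear Matrix Inequality (LMI) for a state-feedback gain and another for an observer gain. Their main result \cite[Theorem~3]{zakwan} asserts that the two gains together make the closed loop exponentially stable.

The proof in \cite{zakwan} passes to the differential dynamics, introduces a slack variable, and removes the uncertain Jacobian with a cited robustness lemma. It then integrates along geodesics to obtain a disturbance bound, and convolves two exponentials. The observer half is only outlined. This paper goes directly from the two LMIs to a norm that shrinks at every step of the closed loop.

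One hypothesis has to be made explicit. The scaffoldings in \cite{zakwan} are declared $(\mu,\nu)$-bi-Lipschitz, but the argument writes their Jacobians as
\begin{equation}\label{eq:ball}
 J=\alpha I+\beta\Delta,\qquad \norm{\Delta}\le 1,
\end{equation}
where $\alpha=(\nu+\mu)/2$ and $\beta=(\nu-\mu)/2$. Bi-Lipschitz continuity does not imply \eqref{eq:ball}, as the map $u\mapsto-u$ shows. With bi-Lipschitz continuity alone, the theorem is false (Section~\ref{sec:example}). We therefore prove it under sector conditions that \eqref{eq:ball} implies. We also prove, without any sector condition, that the conclusions of \cite[Theorems~1 and~2]{zakwan} imply that of \cite[Theorem~3]{zakwan}.

{\bf Related work:}
The geodesic argument of \cite{zakwan} follows Manchester and Slotine \cite{manchester}. The shortest related proof that we know is by Gokhale, Proskurnikov, Kawano and Bullo \cite[Theorem~3]{gokhale}. They treat general continuous-time plants and note that a discrete-time analogue holds. Their proof combines an incremental input-to-state stability theorem, the comparison lemma and a convolution integral. It assumes that the state-feedback loop and the observer contract, so for SSMs this must still be extracted from the LMIs. The proof below includes that step and needs none of those three tools.

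Our ingredients are classical. Conic sectors are due to Zames \cite{zames}, and replacing a nonlinearity by an uncertain matrix is the global linearisation of \cite{boyd}. The LMIs contain the slack variable of \cite{oliveira} and the multiplier of \cite{petersen}. Cancelling a slack variable with an annihilator is the easy direction of Finsler's lemma \cite{skelton}, and a two-block annihilator appears in \cite{zakwan}. Here a third block absorbs the uncertainty in the same product. Lyapunov proofs of separation go back to Vidyasagar \cite{vidyasagar}; see \cite{scokaert,magni} for discrete-time results of the same kind as Theorem~\ref{thm:general}. Weighted sums of Lyapunov functions and finite-horizon converse constructions are textbook devices \cite{khalil}. For the gap between monotone-type and bi-Lipschitz classes, see \cite{zhang}. No proof below relies on these references.

This paper contributes the following:
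\begin{itemize}
\item Under the sector conditions, the separation principle is derived from the LMIs without differential dynamics, geodesics, a robustness lemma or a convolution (Theorem~\ref{thm:main}).
\item Without the sector conditions, the same closing inequality characterises exponential stability (Theorem~\ref{thm:general}).
\item Every bi-Lipschitz scaffolding that violates its sector condition is shown to defeat the LMI design for some SSM (Proposition~\ref{prop:sharp}).
\end{itemize}

Section~\ref{sec:prelims} fixes the model and the hypotheses. Sections~\ref{ssec:fbk}--\ref{ssec:sep} contain the main proof, and Section~\ref{ssec:general} treats general scaffoldings. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelims}

\paragraph*{Notations}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\succ$ and $\succeq$ for the usual orders on symmetric matrices, and $\star$ for blocks determined by symmetry. For $M\succ0$, the norm $\norm{x}_M=\norm{M^{1/2}x}$ induces the matrix norm $\norm{F}_M=\norm{M^{1/2}FM^{-1/2}}$. For $0<\mu\le\nu$, a map $f$ is $(\mu,\nu)$-bi-Lipschitz if $\mu\norm{v}\le\norm{f(w+v)-f(w)}\le\nu\norm{v}$ for all $v,w$.

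\subsection{Structured State-space Models (SSMs)}

The model of \cite{zakwan} has state $x_k\in\mathbb{R}^{n_x}$ and reads
\begin{equation}\label{eq:ssm}
\begin{aligned}
 x_{k+1}&=Ax_k+B\Su(u_k),\\
 y_k&=\Sy(Cx_k+D\Su(u_k)).
\end{aligned}
\end{equation}
As in the designs of \cite{zakwan}, throughout the paper $\Su:\mathbb{R}^{n_u}\to\mathbb{R}^{n_u}$ is $(\mu_u,\nu_u)$-bi-Lipschitz with $\Su(0)=0$, and $\Sy:\mathbb{R}^{n_y}\to\mathbb{R}^{n_y}$ is $(\mu_y,\nu_y)$-bi-Lipschitz. The loop is closed by
\begin{equation}\label{eq:ctrl}
\begin{aligned}
 \hat x_{k+1}&=A\hat x_k+B\Su(u_k)+L(\hat y_k-y_k),\\
 \hat y_k&=\Sy(C\hat x_k+D\Su(u_k)),\qquad u_k=K\hat x_k.
\end{aligned}
\end{equation}
Put $e_k=\hat x_k-x_k$ and $z_k=(x_k,e_k)$.

\begin{defn}
The closed loop \eqref{eq:ssm}--\eqref{eq:ctrl} is (globally) \emph{exponentially stable}, with rate $r\in(0,1)$, if there is a constant $c$ such that $\norm{z_k}\le c\,r^k\norm{z_0}$ for all $z_0$ and all $k\ge0$.
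\end{defn}

\subsection{Sector Conditions}

For $i\in\{u,y\}$, let $\alpha_i=(\nu_i+\mu_i)/2$, $\beta_i=(\nu_i-\mu_i)/2$ and
\[
 \mathcal{B}_i=\{\alpha_iI+\beta_i\Delta:\norm{\Delta}\le1\}.
\]
The \emph{sector conditions} require that, for all $u,v,w$,
\begin{subequations}\label{eq:sector}
\begin{align}
 \norm{\Su(u)-\alpha_uu}&\le\beta_u\norm{u},\label{eq:sector_u}\\
 \norm{\Sy(w+v)-\Sy(w)-\alpha_yv}&\le\beta_y\norm{v}.\label{eq:sector_y}
\end{align}
\end{subequations}
If $\norm{d}\le\beta\norm{v}$, then $d=\beta\Delta v$ with $\norm{\Delta}\le1$: take $\Delta=dv^\T/(\beta\norm{v}^2)$, or $\Delta=0$ if $d=0$. Hence \eqref{eq:sector} gives
\begin{equation}\label{eq:secant}
 \Su(u)=J^uu,\qquad \Sy(w+v)-\Sy(w)=J^yv,
\end{equation}
for some $J^u\in\mathcal{B}_u$ and $J^y\in\mathcal{B}_y$ depending on the arguments.

Conditions \eqref{eq:sector} ask no more than the proof in \cite{zakwan} uses. Indeed, if a Lipschitz map $\mathcal S$ has Jacobian of the form \eqref{eq:ball} almost everywhere, then $\mathcal S-\alpha I$ is $\beta$-Lipschitz, by the mean value inequality applied to its mollifications.

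For scalar channels, as in the experiment of \cite{zakwan}, \eqref{eq:sector} is only a sign convention. A scalar bi-Lipschitz map is monotone. If it increases, its difference quotients lie in $[\mu,\nu]$, which gives \eqref{eq:sector}. If it decreases, replace $(\Su,B,D)$ by $(-\Su,-B,-D)$, or $(\Sy,C,D)$ by $(\Sy(-\,\cdot),-C,-D)$, before forming the LMIs. This leaves \eqref{eq:ssm} unchanged.

\section{Main results}

Fix $\rho_c,\rho_o\in(0,1)$, and set $\lambda_c=\sqrt{1-\rho_c}$ and $\lambda_o=\sqrt{1-\rho_o}$. The two LMIs below are exactly those of \cite{zakwan}.

\subsection{State feedback controller}\label{ssec:fbk}

\begin{lem}[State-feedback Controller]\label{lem:fbk}
Let $P\succ0$, $Y$, $X$ and $\sigma>0$ satisfy
\begin{equation}\label{eq:lmi_c}
\setlength{\arraycolsep}{2pt}
\begin{bmatrix}
 \lambda_c^2P-\sigma BB^\T & AY+\alpha_uBX & 0\\
 \star & Y^\T+Y-P & \beta_uX^\T\\
 \star & \star & \sigma I
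\end{bmatrix}\succ0 .
\end{equation}
Then $Y$ is invertible, and $K=XY^{-1}$ satisfies
\[
 \norm{A+BJK}_{P^{-1}}\le\lambda_c\quad\text{for all }J\in\mathcal{B}_u.
\]
\end{lem}

\begin{proof}
The middle block gives $Y+Y^\T\succ0$, so $Y$ is invertible. The matrix in \eqref{eq:lmi_c} is
\[
 M=\operatorname{diag}(\lambda_c^2P-\sigma BB^\T,\,-P,\,\sigma I)+ZE+(ZE)^\T,
\]
where
\[
 Z=\begin{bmatrix}A+\alpha_uBK\\ I\\ \beta_uK\end{bmatrix},\qquad
 E=\begin{bmatrix}0&Y&0\end{bmatrix}.
\]
Write $J=\alpha_uI+\beta_u\Delta$ with $\norm{\Delta}\le1$. Put $F=A+BJK$ and $T=[\,I\;\;{-F}\;\;B\Delta\,]$. Then $TZ=0$, so
\begin{equation}\label{eq:identity}
 TMT^\T=\lambda_c^2P-FPF^\T-\sigma B(I-\Delta\Delta^\T)B^\T.
\end{equation}
Since $M\succ0$ and $\Delta\Delta^\T\preceq I$, we get $FPF^\T\preceq\lambda_c^2P$. This says that $\norm{P^{-1/2}FP^{1/2}}\le\lambda_c$.
\end{proof}

\subsection{Observer design}

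\begin{lem}[State Observer]\label{lem:obs}
Let $Q\succ0$, $U$, $V$ and $\eta>0$ satisfy
\begin{equation}\label{eq:lmi_o}
\setlength{\arraycolsep}{2pt}
\begin{bmatrix}
 \lambda_o^2Q-\eta C^\T C & (UA+\alpha_yVC)^\T & 0\\
 \star & U+U^\T-Q & \beta_yV\\
 \star & \star & \eta I
\end{bmatrix}\succ0 .
\end{equation}
Then $U$ is invertible, and $L=U^{-1}V$ satisfies
\[
 \norm{A+LJC}_{Q}\le\lambda_o\quad\text{for all }J\in\mathcal{B}_y.
\]
\end{lem}

\begin{proof}
This LMI is \eqref{eq:lmi_c} with $(A^\T,C^\T,Q,U^\T,V^\T)$ in place of $(A,B,P,Y,X)$, and with the scalars $\lambda_o,\eta,\alpha_y,\beta_y$. The corresponding gain is $L^\T$. Lemma~\ref{lem:fbk}, applied to $J^\T\in\mathcal{B}_y$, gives $\norm{Q^{-1/2}(A+LJC)^\T Q^{1/2}}\le\lambda_o$. Now transpose.
\end{proof}

\subsection{Separation principle for the SSMs}\label{ssec:sep}

\begin{thm}[Separation principle]\label{thm:main}
Assume the sector conditions \eqref{eq:sector}. Let $K=XY^{-1}$ and $L=U^{-1}V$ come from any solutions of \eqref{eq:lmi_c} and \eqref{eq:lmi_o}. Then the closed loop \eqref{eq:ssm}--\eqref{eq:ctrl} is exponentially stable with every rate $r\in(\max\{\lambda_c,\lambda_o\},1)$.
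\end{thm}

\begin{proof}
The arguments of $\Sy$ in $\hat y_k$ and $y_k$ differ by $Ce_k$. By \eqref{eq:secant}, there are $J^u_k\in\mathcal{B}_u$ and $J^y_k\in\mathcal{B}_y$ with
\begin{equation}\label{eq:triangular}
\begin{aligned}
 x_{k+1}&=(A+BJ^u_kK)x_k+BJ^u_kKe_k,\\
 e_{k+1}&=(A+LJ^y_kC)e_k.
\end{aligned}
\end{equation}
Let $g=\nu_u\norm{P^{-1/2}B}\,\norm{KQ^{-1/2}}$, choose $\kappa>0$ with $g+\kappa\lambda_o\le\kappa r$, and define
\[
 W(z)=\norm{x}_{P^{-1}}+\kappa\norm{e}_Q.
\]
Since $\norm{J^u_k}\le\nu_u$, the triangle inequality and the two lemmas give
\[
 W(z_{k+1})\le\lambda_c\norm{x_k}_{P^{-1}}+(g+\kappa\lambda_o)\norm{e_k}_Q\le rW(z_k).
\]
As $W$ is a norm, it is equivalent to the Euclidean norm, and the claim follows.
\end{proof}

This completes the main proof. It does not use the controllability and observability assumed in \cite{zakwan}. The rate $\max\{\lambda_c,\lambda_o\}$ itself is also valid, because the strict LMIs survive a small decrease of $\lambda_c$ and $\lambda_o$.

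The proof in \cite{zakwan} is phrased as convergence to a reference $x_k^*$, and this is covered too. Suppose that $\Su-\alpha_uI$ is $\beta_u$-Lipschitz, as \eqref{eq:ball} implies. Let $(x^*_k,u^*_k)$ be any trajectory of \eqref{eq:ssm}, and apply $u_k=u_k^*+K(\hat x_k-x_k^*)$, which equals $K\hat x_k$ when $u^*_k=Kx^*_k$. Then \eqref{eq:triangular}, and hence the same estimate, holds with $x_k-x_k^*$ in place of $x_k$.

\subsection{General bi-Lipschitz scaffoldings}\label{ssec:general}

The separation principle can also be read as a statement about any controller and observer that work separately. In that form it needs no sector condition. Let $\Phi(x)=Ax+B\Su(Kx)$, and let $\Phi^k$ be its $k$th iterate.

\begin{thm}[Arbitrary gains]\label{thm:general}
For any $K$ and $L$, the closed loop \eqref{eq:ssm}--\eqref{eq:ctrl} is exponentially stable if and only if there are $c>0$ and $\lambda\in(0,1)$ such that
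\begin{equation}\label{eq:separate}
 \norm{\Phi^k(x)}\le c\lambda^k\norm{x},\qquad \norm{e_k}\le c\lambda^k\norm{z_0}
\end{equation}
for all $x$, $z_0$ and $k\ge0$. Every rate $r\in(\lambda,1)$ is then valid.
\end{thm}

\begin{proof}
If $e_0=0$, then $z_k=(\Phi^k(x_0),0)$. Together with $\norm{e_k}\le\norm{z_k}$, this gives necessity.

Conversely, fix $r\in(\lambda,1)$ and $N\ge1$ with $c\lambda^N\le r^N$. Put $H(x)=\sum_{j=0}^{N-1}r^{-j}\norm{\Phi^j(x)}$. This function has a Lipschitz constant $\ell$, satisfies $\norm{x}\le H(x)\le\ell\norm{x}$, and obeys
\[
 H(\Phi(x))=r\big(H(x)-\norm{x}+r^{-N}\norm{\Phi^N(x)}\big)\le rH(x).
\]
Since $\norm{x_{k+1}-\Phi(x_k)}\le\nu_u\norm{B}\norm{K}\norm{e_k}$, we obtain
\[
 H(x_{k+1})\le rH(x_k)+h\lambda^k\norm{z_0},\quad h=c\,\ell\,\nu_u\norm{B}\norm{K}.
\]
Thus $W_k=H(x_k)+\frac{h}{r-\lambda}\lambda^k\norm{z_0}$ satisfies $W_{k+1}\le rW_k$. It follows that $\norm{x_k}\le(\ell+\frac{h}{r-\lambda})r^k\norm{z_0}$, and \eqref{eq:separate} bounds $e_k$.
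\end{proof}

The conclusions of \cite[Theorems~1 and~2]{zakwan} imply \eqref{eq:separate}. So the only step that can fail outside the sectors is the passage from the LMIs to \eqref{eq:separate}. The next result shows that no further scaffolding can be admitted in Theorem~\ref{thm:main}.

\begin{prop}[Sharpness]\label{prop:sharp}
Let one scaffolding violate its condition in \eqref{eq:sector}, and let the other be the identity on $\mathbb{R}$, with $\mu=\nu=1$. Then there are controllable and observable $(A,B,C,D)$, and solutions of \eqref{eq:lmi_c} and \eqref{eq:lmi_o} for some $\rho_c,\rho_o\in(0,1)$, for which the closed loop has a nonzero equilibrium.
\end{prop}

\begin{proof}
Take $n_x=1$, $P=Y=Q=U=1$, $X=K$, $V=L$ and $B,C\neq0$. If $A+\alpha_uBK=0$, then \eqref{eq:lmi_c} reduces to $\beta_u^2\norm{K}^2<\sigma<\lambda_c^2/\norm{B}^2$. Suitable $\sigma$ and $\rho_c$ exist when $\beta_u\norm{B}\norm{K}<1$. Likewise, \eqref{eq:lmi_o} can be met when $A+\alpha_yLC=0$ and $\beta_y\norm{L}\norm{C}<1$. Both constructions below satisfy these conditions.

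Suppose first that $\Su(v)=\alpha_uv+d$ with $\norm{d}>\beta_u\norm{v}$. Take $B=d^\T/\norm{d}^2$, $K=v$, $A=-\alpha_uBv$, $C=1$, $D=0$ and $L=-A$. Then $\Phi(1)=Bd=1$, so $(x,e)=(1,0)$ is an equilibrium.

Suppose next that $\Sy(w+v)-\Sy(w)=\alpha_yv+d$ with $\norm{d}>\beta_y\norm{v}$, so that $v,d\ne0$. Choose a row $L$ with
\[
 Ld=1,\quad \beta_y\norm{L}\norm{v}<1,\quad A:=-\alpha_yLv\notin\{0,1\}.
\]
If $d$ and $v$ are independent, a small perturbation of $d^\T/\norm{d}^2$ orthogonal to $d$ does this. If $d=tv$, then $d^\T/\norm{d}^2$ itself does, because $A=-\alpha_y/t$ and injectivity of $\Sy$ excludes $t=-\alpha_y$. Take $B=1$, $K=-A$, $C=v$ and $D=(w+Av)/(A^2-A)$. At $(x,e)=(-A,1)$ we have $u=A^2-A$ and $Cx+Du=w$. The next state is $Ax+u=-A$, and the next error is $A+L(\alpha_yv+d)=1$.
\end{proof}

\section{Numerical Example}\label{sec:example}

Let $A=2$, $B=C=1$ and $D=0$. Let both scaffoldings be the leaky rectifier $\mathcal S(s)=s+|s|/4$, so that $\mu=3/4$, $\nu=5/4$, $\alpha=1$ and $\beta=1/4$. Choose $P=Y=Q=U=1$, $X=V=-2$, $\sigma=\eta=1/3$ and $\lambda_c=\lambda_o=3/5$. Both LMIs become
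\[
 \begin{bmatrix}2/75&0&0\\0&1&-1/2\\0&-1/2&1/3\end{bmatrix}\succ0,
\]
which holds. Here $K=L=-2$ and $g=5/2$. By the proof of Theorem~\ref{thm:main}, the norm $W(z)=|x|+12.5\,|e|$ satisfies $W(z_{k+1})\le0.8\,W(z_k)$.

Now replace $\Su$ by $-\mathcal S$. The bi-Lipschitz constants, both LMIs, controllability and observability are unchanged, so all the stated hypotheses of \cite[Theorem~3]{zakwan} hold. By Lemma~\ref{lem:fbk} with $J=1$, every solution of \eqref{eq:lmi_c} has $|2+K|<1$, and hence $K<0$. If $e_0=0$, then $x_{k+1}=(2-j_kK)x_k$ with $j_k\in\{3/4,5/4\}$. Therefore $|x_k|\ge2^k|x_0|$, whichever solutions of the LMIs are used.

\section{Conclusions}\label{sec:conclusion}

For SSMs with sector-bounded scaffoldings, the separation principle of \cite{zakwan} follows from the identity \eqref{eq:identity}, its transposed version, and the triangle inequality. The sector conditions are implicit in the original argument, and neither can be dropped from the LMI design. For general bi-Lipschitz scaffoldings with $\Su(0)=0$, a controller and an observer can still be combined, provided that each is exponentially stable on its own.

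\end{document}
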